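# Tight Rates for Weighted Gradient Tracking: When Row-Stochastic Mixing Wins, and by How Much

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient tracking can minimize a weighted sum of smooth nonconvex losses in two ways. The weights $\lambda$ go either into the losses, with doubly stochastic mixing, or into a row-stochastic mixing matrix. Liu et al. (2025) compared the two through upper bounds that need a step size of order $\delta^2$ and carry a noise factor $\delta^{-3}$, where $\delta$ is the spectral gap. We prove sharper upper bounds, together with lower bounds that hold on each individual lazy reversible network. For row-stochastic mixing, the bounds match up to absolute constants at the local models, and up to polylogarithmic factors at the network average. The same holds for doubly stochastic mixing when $\lambda_{\min}$ is bounded below. The results are new even for uniform weights: the nonconvex transient time is $\Theta(n^5)$ on the ring and $\Theta(n^3\log^2 n)$ on the torus, where the earlier bounds for gradient tracking were $O(n^7)$ and $O(n^5)$. Finally, we compare the algorithms themselves. Row-stochastic mixing can be faster by a factor $n/\log n$ despite a smaller spectral gap. It can also be slower by a factor $\sqrt n$ under the condition previously proposed as sufficient for its advantage.

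## 1 Introduction

In decentralized learning, $n$ nodes train one model by exchanging messages with their neighbors. When the nodes hold unequal amounts of data, the natural objective is weighted:

$$\min_{\theta\in\mathbb R^d}F(\theta)=\frac1n\sum_{i=1}^n\lambda_iF_i(\theta),\qquad \lambda_i>0,\quad\sum_i\lambda_i=n.\tag{1}$$

Liu et al. (2025) study two ways of adapting gradient tracking (GT) to (1).

- **Strategy I** multiplies the gradient at node $i$ by $\lambda_i$ and mixes with a symmetric doubly stochastic matrix.
- **Strategy II** leaves the gradients alone and mixes with a row-stochastic matrix that is reversible for $\lambda/n$.

Their main result (Theorem 6.5) gives an upper bound for each strategy, with extra powers of $\lambda_{\max}$ for Strategy I. They rank the strategies by comparing these bounds, and leave lower bounds open. This raises three questions.

- (Q1) *Which features of the network limit the step size and amplify the noise?*
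- (Q2) *What is the true worst-case complexity on a given network?*
- (Q3) *Does the ranking of the bounds agree with the ranking of the algorithms?*

**Main contributions.**

- (C1) We bound the convergence rate in terms of an explicit *gain* $\tau$ and *noise levels* $\nu_1\le\nu_2$ (Theorem 6.6). For Strategy II with lazy mixing, the step size improves from order $\delta^2$ to $\delta$. The noise factor improves from $\delta^{-3}$ to $\nu_2^2\le1/(4\delta)$. At a polylogarithmic cost in step size it improves further to $\nu_1^2$, which can be polynomially smaller than the full-spectrum factors of recent analyses.
- (C2) We prove lower bounds on every lazy network, for every weight vector (Theorem 6.7). They show that the iteration complexity has the form
$$\frac{\beta\Delta}{\epsilon^2}\Big(\tau+\frac{\upsilon\nu}{\epsilon}+\frac{c_\lambda\upsilon^2}{\epsilon^2}\Big),$$
in the precise sense of Theorem 6.8. Here $\beta$ is the smoothness constant, $\upsilon^2$ the noise variance, $\Delta$ the initial error, and $c_\lambda=n^{-2}\sum_i\lambda_i^2$.
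- (C3) We prove polynomial separations between the strategies in both directions. We also show that if $\lambda_{\min}$ is bounded below, Strategy II loses at most a logarithmic factor at the local models, on any graph (Theorems 7.1 and 7.2).

## 2 Related Works

**Gradient tracking with uniform weights.** Early analyses of GT include Di Lorenzo and Scutari (2016) and Nedić et al. (2017), the latter by a small-gain argument. For nonconvex losses and lazy mixing, Koloskova et al. (2021) obtain a step size of order $\delta$ and a consensus noise factor $1/\delta$, up to logarithms. Alghunaim and Yuan (2022) obtain the transient time $O(\max\{n^3/\delta^2,n/\delta^{8/3}\})$. Thus a step size nearly linear in $\delta$ was known to suffice for uniform weights. We show that no larger order is possible on any lazy network.

**Full-spectrum bounds and lower bounds.** Takezawa et al. (2026) replace the factor $1/\delta$ for decentralized SGD by an average over all eigenvalues. Their nonconvex bound retains a data-heterogeneity term with factor $\delta^{-2}$. The closest work to ours is Alghunaim et al. (2026), on GT with uniform weights and strongly convex local losses. They derive the convolution (4) and the sum (12) below, and obtain the factor that we call $\nu_2^2$. They also prove lower bounds on particular families of matrices. Tian et al. (2026) use transfer functions and quadratics to find exact noiseless strongly convex rates, in the worst case over all graphs with a given gap. We treat nonconvex weighted problems and fix the network. Minimax bounds over broad classes of algorithms (Lu and De Sa, 2021) address a different question.

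**Heterogeneous weights and borrowed techniques.** The weighted inner product and the descent lemma come from Liu et al. (2025). Alghunaim and Yuan (2022) center the local gradients at the network average. We center them at a moving average of it, which removes the term $n/\delta^{8/3}$. Moving averages appear inside the algorithm of Zhang and Luo (2020), whereas ours is used only in the proof. Piecewise quadratics that turn noise into bias were used for local SGD by Woodworth et al. (2020) and Glasgow et al. (2022).

## 3 Preliminaries

### 3.1 Notations

Let $n\ge2$, $p=\lambda/n$ and $c_\lambda=\sum_ip_i^2$. For $X\in\mathbb R^{n\times d}$ with rows $x_i$, set $\|X\|_p^2=\sum_ip_i\|x_i\|^2$. This defines the Hilbert space $L^2(p)$, and $\|\cdot\|$ of an $n\times n$ matrix always means its operator norm there. For random sequences and a horizon $T$, put

$$\|x\|_T=\Big(\frac1T\sum_{t<T}\mathbb E\|x^{(t)}\|^2\Big)^{1/2},\qquad \|X\|_{T,q}=\Big(\sum_ip_i\|x_i\|_T^q\Big)^{1/q},\quad q\in\{1,2\}.$$

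Then $\|X\|_{T,1}\le\|X\|_{T,2}$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

### 3.2 Markov Chains

Let $W$ be an irreducible, aperiodic, row-stochastic matrix that is reversible for a probability vector $\mu$. Its eigenvalues are $1=w_1>w_2\ge\dots\ge w_n>-1$, and its gap is $\delta=1-\max_{k\ge2}|w_k|$. Choose eigenvectors $u_1=\mathbf 1,u_2,\dots,u_n$ orthonormal in $L^2(\mu)$. Then $W^t(j,i)=\mu_i\sum_kw_k^tu_k(j)u_k(i)$.

We call $W$ *lazy* if $W_{ii}\ge1/2$ for all $i$. In that case all $w_k\ge0$. With the Dirichlet form $\mathcal E(f)=\sum_{i<j}\mu_iW_{ij}(f_i-f_j)^2$, expansion in the $u_k$ then gives

$$\frac1\delta=\sup_f\frac{\operatorname{Var}_\mu f}{\mathcal E(f)},\qquad R_j:=\sum_{k\ge2}\frac{u_k(j)^2}{1-w_k}=\sup_f\frac{(f_j-\mu^\top f)^2}{\mathcal E(f)},\tag{2}$$

where the suprema are over nonconstant $f$. On a connected graph with degrees $d_i$, the lazy *Metropolis–Hastings (MH) matrix* for $\mu$ is defined by $\mu_iW_{ij}=\frac12\min\{\mu_i/d_i,\mu_j/d_j\}$ on edges.

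## 4 Algorithm Overview

Let $g^{(t)}$ stack the stochastic gradients at the local models $\Theta^{(t)}$. From a deterministic $\Theta^{(0)}$ and $Y^{(0)}=Gg^{(0)}$, both strategies iterate

$$\Theta^{(t+1)}=W(\Theta^{(t)}-\alpha Y^{(t)}),\qquad Y^{(t+1)}=WY^{(t)}+G(g^{(t+1)}-g^{(t)}).$$

Here $G$ is diagonal with entries $G_i=p_i/\mu_i$. Write $\gamma=\min_iG_i\le1\le G_{\max}=\max_iG_i$.

- **Strategy I:** $\mu=\mathbf 1/n$, so $\gamma=\lambda_{\min}$ and $G_{\max}=\lambda_{\max}$.
- **Strategy II:** $\mu=p$, so $\gamma=G_{\max}=1$.

Write $\hat X(z)=\sum_tX^{(t)}z^t$. The recursions become $(I-zW)\hat Y=(1-z)G\hat g$ and $(I-zW)\hat\Theta=\Theta^{(0)}-\alpha zW\hat Y$. Therefore

$$\hat\Theta=(I-zW)^{-1}\Theta^{(0)}-N(z)\hat g,\qquad N(z)=\alpha z(1-z)W(I-zW)^{-2}G.\tag{3}$$

Let $\bar\theta^{(t)}=\sum_i\mu_i\theta_i^{(t)}$, and let $E^{(t)}$ have rows $e_i^{(t)}=\theta_i^{(t)}-\bar\theta^{(t)}$. Projecting (3) gives

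$$\bar\theta^{(t+1)}=\bar\theta^{(t)}-\alpha\sum_ip_ig_i^{(t)},\qquad E^{(t)}=W^tE^{(0)}-\alpha(K*g)^{(t)}.\tag{4}$$

Here $(K*g)^{(t)}=\sum_{s<t}K_{t-s}g^{(s)}$, with $K_t=S_t-S_{t-1}$ and $S_t=tW^t(I-\mathbf 1\mu^\top)G$.

## 5 Network Gains in the Weighted Hilbert Space

For a function $\phi$ of the eigenvalue $w$, define

$$K[\phi]\,x=\sum_{k\ge2}\phi(w_k)\langle u_k,x\rangle_p\,u_k.$$

Then $S_t=K[tw^t]$. For real $\phi$, the operator $K[\phi]$ is self-adjoint in $L^2(p)$ under *both* strategies. So the map from gradients to disagreement does not lose self-adjointness under Strategy I. What differs is its size, which we measure by the **gain**

$$\tau=\max\{\tau_0,1/\delta\},\qquad \tau_0=\max_{0\le s\le2}\Big\|K\Big[\frac{s|w|}{(1-w)^2+ws^2}\Big]\Big\|.$$

The **noise levels** are

$$\nu_q=\Big(\sum_ip_iv_i^{q/2}\Big)^{1/q},\qquad v_i=\sum_{t\ge1}\sum_jK_t(i,j)^2.$$

Using the smaller level $\nu_1$ costs a factor $\chi_1\ge1$ in step size. With $\Gamma=\max_j\sum_{t,i}|K_t(j,i)|$ and the convention $0/0=1$, set

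$$\chi_1=\min\big\{\max\{1,\Gamma/\tau\},\ \nu_2/\nu_1\big\},\qquad\chi_2=1.$$

In particular, $\chi_1=1$ when all $v_i$ are equal.

**Proposition 5.1** (proof in Appendix A.1 and A.2). *We always have $\nu_2\le\tau\le2G_{\max}/\delta^2$ and $\nu_2^2\le2G_{\max}^2/\delta^3$. If $W$ is lazy, then*

$$\frac1\delta\le\tau\le\frac{G_{\max}}\delta,\qquad\nu_2^2\le\frac{G_{\max}^2}{4\delta},\qquad\chi_1\lesssim\log^4\frac{2n}{\delta\lambda_{\min}}.$$

Thus $\tau=1/\delta$ for Strategy II with lazy mixing. For Strategy I, $\tau$ also depends on where the heavy nodes sit.

## 6 Convergence Rate

### 6.1 Assumptions and Descent Lemma

**Assumption 6.1.** Each $F_i$ is $\beta$-smooth, and $F$ is bounded below.

**Assumption 6.2.** Given the past, the errors $\xi_i^{(t)}=g_i^{(t)}-\nabla F_i(\theta_i^{(t)})$ are independent across nodes, with mean zero and second moment at most $\upsilon^2$.

**Assumption 6.3.** $W$ is irreducible, aperiodic and reversible for $\mu$.

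These assumptions are in force throughout. We measure stationarity at the network average, as Liu et al. (2025) do, and at the local models, as Xin et al. (2021) do:

$$\mathcal R_1(T)=\|\nabla F(\bar\theta)\|_T^2,\qquad\mathcal R_2(T)=\sum_ip_i\|\nabla F(\theta_i)\|_T^2.$$

The initial state enters through

$$\zeta^2=\sum_ip_i\|\nabla F_i(\bar\theta^{(0)})\|^2,\qquad\Delta_0=F(\bar\theta^{(0)})-\inf F+\frac{\zeta^2}\beta,\qquad\mathcal I_0=\sum_{t\ge0}\|W^tE^{(0)}\|_p^2.$$

If all nodes start at the same point, then $\mathcal I_0=0$. Put $h^{(t)}=\sum_ip_i\nabla F_i(\theta_i^{(t)})$.

**Lemma 6.4** (proof in Appendix A.3). *For every $\alpha>0$ and $T\ge1$,*

$$\mathcal R_1(T)+(1-\alpha\beta)\|h\|_T^2\le\frac{2\Delta_0}{\alpha T}+\alpha\beta c_\lambda\upsilon^2+\beta^2\|E\|_{T,1}^2.\tag{5}$$

### 6.2 Consensus Error

Let $Z=-\alpha K*\xi$ be the disagreement caused by the noise alone. The $\xi_j^{(s)}$ are pairwise orthogonal, so $\|Z\|_{T,q}\le\alpha\upsilon\nu_q$. Define a moving average $m$ and its lag $r$ by

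$$m^{(0)}=\bar\theta^{(0)},\qquad r^{(t)}=\bar\theta^{(t)}-m^{(t)},\qquad m^{(t+1)}=m^{(t)}+r^{(t)}/\tau.$$

**Proposition 6.5** (proof in Appendix A.4). *Let $q\in\{1,2\}$ and $\alpha\beta\tau\chi_q\le1/8$. Put $\iota=(\sqrt{\mathcal I_0}+2\alpha\tau^{3/2}\zeta)/\sqrt T$. Then*

$$\|E-Z\|_{T,q}\le\tfrac87\iota+\tfrac17\alpha\upsilon\nu_q+\tfrac37\|r\|_T.\tag{6}$$

Because (6) controls the difference $E-Z$, it serves in both the upper and the lower bounds.

### 6.3 Upper Bound

**Theorem 6.6** (proof in Appendix A.5). *Let $q\in\{1,2\}$ and $\alpha\le1/(8\beta\tau\chi_q)$. For either strategy and all $T\ge1$,*

$$\mathcal R_1(T)\le8\,\mathcal B_q,\qquad\mathcal B_q:=\frac{\Delta_0}{\alpha T}+\alpha\beta c_\lambda\upsilon^2+\alpha^2\beta^2\upsilon^2\nu_q^2+\frac{\beta^2\mathcal I_0}T.\tag{7}$$

*For $q=2$, also $\mathcal R_2(T)\le28\,\mathcal B_2$.*

In our notation, Theorem 6.5 of Liu et al. (2025) needs $\alpha\beta\lesssim\delta^2/G_{\max}$ and has $G_{\max}^2/\delta^3$ in place of $\nu_q^2$. By Proposition 5.1, the case $q=2$ is at least as good in both respects for every $W$, up to constants. For lazy $W$, the setting of their comparison, it gains a factor of at least order $1/\delta$ in step size and $1/\delta^2$ in network noise.

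### 6.4 Lower Bounds and Iteration Complexity

Fix $\beta,\Delta>0$ and $\upsilon\ge0$. Let $\mathcal C$ be the class of instances that satisfy Assumptions 6.1 and 6.2, have a common starting point, and have $\Delta_0\le\Delta$.

**Theorem 6.7** (proof in Appendix B). *Fix any weights, either strategy, any lazy $W$, any $\alpha>0$, and $q\in\{1,2\}$. Each statement below holds for some one-dimensional instance in $\mathcal C$.*

*(a) For any given $T$, $\ \mathcal R_q(T)\ge\Delta\big/\big(\alpha T+\frac3{2\gamma\beta}\big)$.*

*(b) If $\alpha\beta>\min\{4/G_{\max},\,148/(\gamma^2\tau)\}$, then $\limsup_T\mathcal R_q(T)=\infty$. The instance is noiseless and quadratic, and $F$ is strongly convex.*

*(c) With $b=\min\{\beta,1/(8\alpha\tau\chi_q)\}$,*

$$\limsup_T\mathcal R_q(T)\ge\frac\gamma{344}\big(\alpha b\,c_\lambda\upsilon^2+\alpha^2b^2\upsilon^2\nu_q^2\big).$$

*The local losses of this instance are identical and strongly convex.*

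Let $T_q(\epsilon)$ be the least $T$ for which some constant step size ensures $\mathcal R_q(T')\le\epsilon^2$ for all $T'\ge T$ and all instances in $\mathcal C$. Any guarantee that is nonincreasing in the horizon, such as (7), bounds this quantity from above. Define

$$\mathcal N_q=\frac{\beta\Delta}{\epsilon^2}\Big(\tau+\frac{\upsilon\nu_q}\epsilon+\frac{c_\lambda\upsilon^2}{\epsilon^2}\Big).$$

**Theorem 6.8** (proof in Appendix B.4). *Let $W$ be lazy and $\epsilon^2\le\gamma\beta\Delta/3$. For either strategy and $q\in\{1,2\}$,*

$$\frac{\gamma^3}{\chi_q}\,\mathcal N_q\ \lesssim\ T_q(\epsilon)\ \lesssim\ \mathcal N_q+\chi_q\tau\frac{\beta\Delta}{\epsilon^2}.\tag{8}$$

*If $\upsilon\le\epsilon$, then*

$$\max\{\gamma^2\tau,G_{\max}\}\frac{\beta\Delta}{\epsilon^2}\ \lesssim\ T_q(\epsilon)\ \lesssim\ \tau\frac{\beta\Delta}{\epsilon^2}.\tag{9}$$

For Strategy II this gives $T_2\asymp\mathcal N_2$ on every lazy network and for every $\lambda$. It also gives $T_1\asymp\mathcal N_1$ up to the polylogarithmic factor $\chi_1$. The same holds for Strategy I when $\lambda_{\min}\gtrsim1$, however large $\lambda_{\max}$ is.

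**Transient time under uniform weighting.** Let $\mathcal K=\sum_{k\ge2}(1-w_k)^{-1}$ be Kemeny's constant.

**Corollary 6.9** (proof in Appendix B.4). *Let $\lambda=\mathbf 1$, let $W$ be lazy and vertex-transitive, and let $\epsilon^2\le\beta\Delta/3$. Then*

$$T_1(\epsilon)\asymp T_2(\epsilon)\asymp\frac{\beta\Delta}{\epsilon^2}\Big(\frac1\delta+\frac\upsilon\epsilon\sqrt{\frac{\mathcal K}n}+\frac{\upsilon^2}{n\epsilon^2}\Big).$$

*For $\upsilon>0$, the transient time, after which the last term dominates, is therefore of exact order $n\mathcal K^2\beta\Delta/\upsilon^2$.*

For MH mixing, $\mathcal K\asymp n^2$ on the ring and $\mathcal K\asymp n\log n$ on the two-dimensional torus (see Levin and Peres, 2017). For fixed $\beta,\Delta,\upsilon$, the nonconvex transient times of GT compare as follows.

| Topology | Alghunaim and Yuan (2022) | Corollary 6.9 |
|---|---|---|
| Ring | $O(n^7)$ | $\Theta(n^5)$ |
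| Torus | $O(n^5)$ | $\Theta(n^3\log^2n)$ |

Takezawa et al. (2026) reach these orders as upper bounds for decentralized SGD with identical local losses. Here the losses may differ, and the orders are exact.

**Example 6.10** (proof in Appendix B.4). Take uniform weights and MH mixing on an $n$-node graph consisting of a clique and $\lfloor\sqrt n\rfloor$ pendant nodes, attached to distinct clique nodes. Then $\tau\lesssim n$, $\nu_1\lesssim1$ and $\nu_2^2\asymp\sqrt n$. The transient time at the network average is $\tilde O(n^3)$, whereas the full-spectrum factor $\nu_2^2$ gives $n^4$.

## 7 Head-to-Head Convergence

Here both strategies use their lazy MH matrices on the same graph, and $\epsilon^2\le\lambda_{\min}\beta\Delta/3$. Superscripts indicate the strategy. The proofs are in Appendix C.

**Theorem 7.1.** *Let $L=\log_2(2/\delta^{\rm I})$. For every connected graph, every $\lambda$ and every noise level,*

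$$\tau^{\rm II}\le\frac{14L}{\lambda_{\min}}\,\tau^{\rm I},\qquad T_2^{\rm II}(\epsilon)\lesssim\frac L{\lambda_{\min}^4}\,T_2^{\rm I}(\epsilon).$$

*If $\upsilon\le\epsilon$, the second inequality also holds for $T_1$.*

No relation between degrees and weights is needed. The next result shows that Strategy II can gain much more than a logarithm, and that some dependence on $\lambda_{\min}$ is unavoidable in Theorem 7.1.

**Theorem 7.2.** *Let $\upsilon\le\epsilon$ and $q\in\{1,2\}$.*

*(a) On the hypercube with $n\ge4$ nodes there are weights with $\delta^{\rm II}<\delta^{\rm I}$ and $T_q^{\rm I}/T_q^{\rm II}\gtrsim n/\log n$.*

*(b) On the ring, $\tau^{\rm I}\asymp n^2$ for all weights. For every $C\ge1$ and all sufficiently large even $n$, there are weights with*

$$\delta^{\rm II}\ge C\lambda_{\max}^{-1/2}\delta^{\rm I}\qquad\text{and}\qquad T_q^{\rm II}/T_q^{\rm I}\gtrsim\sqrt n/C.$$

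Part (a) confirms, for the algorithms themselves, the effect that Liu et al. (2025) inferred from their bounds. Part (b) concerns their Theorem 7.1, which declares Strategy II faster when $\delta^{\rm II}\ge\min\{C\lambda_{\max}^{-1/2},1\}\delta^{\rm I}$, with $C\approx1.1$. That condition comes from comparing their upper bounds, and it does not order the worst-case complexities. On the ring, the step size of Strategy I incurs no $\lambda_{\max}$ penalty at all.

## 8 Conclusions and Limitations

Beyond the centralized term, one gain and one noise level govern the worst-case complexity of weighted GT, and both can be computed from $W$ and $\lambda$. Two gaps remain. For Strategy I the lower bound loses a power of $\lambda_{\min}$, and at the network average there is the factor $\chi_1$. The lower bounds concern this recursion with lazy reversible mixing and a constant step size, and guarantees that persist beyond the horizon. They do not cover directed graphs, step-size schedules or accelerated gossip.

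# Appendix

## A Proof for the Convergence Rate

### A.1 Technical lemmas

Write $D_s(w)=(1-w)^2+ws^2$. If $|z|=1$ and $s=|1-z|$, then $|1-zw|^2=D_s(w)$.

**Lemma A.1.** *If $\phi$ is complex-valued and $|\phi|\le\Phi$ on $\{w_2,\dots,w_n\}$, then $\|K[\phi]\|\le\|K[\Phi]\|$. Moreover,*
$$\gamma\max_{k\ge2}\Phi(w_k)\le\|K[\Phi]\|\le G_{\max}\max_{k\ge2}\Phi(w_k).$$

*Proof.* Cauchy–Schwarz gives $|\langle y,K[\phi]x\rangle_p|^2\le\langle x,K[\Phi]x\rangle_p\langle y,K[\Phi]y\rangle_p$, which proves the first claim. The lower bound follows from $\|K[\Phi]\|\ge\Phi(w_k)\|u_k\|_p^2$ and $\|u_k\|_p^2\ge\gamma$. The upper bound follows from $\sum_k|\langle u_k,x\rangle_p|^2=\|Gx\|_\mu^2\le G_{\max}\|x\|_p^2$. ∎

**Lemma A.2.** *For every sequence $X$ and every matrix $A$,*

$$\|K*X\|_{T,2}\le\tau\|X\|_{T,2},\qquad\|K*X\|_{T,1}\le\Gamma\|X\|_{T,1},\tag{10}$$

$$\|S*X\|_{T,2}\le2\tau^2\|X\|_{T,2},\qquad\sum_t\|S_tA\|_p^2\le4\tau^3\|A\|_p^2.\tag{11}$$

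*Proof.* We have $\hat S(z)=K[zw/(1-zw)^2]$ and $\hat K=(1-z)\hat S$. On the unit circle, with $s=|1-z|$, Lemma A.1 gives $\|\hat K\|\le\tau_0$ and $\|\hat S\|\le\tau_0/s$. If $s<\delta$, then $D_\delta(w_k)\le2D_s(w_k)$ for $k\ge2$, so $\|\hat S\|\le2\tau_0/\delta$. Hence $\|\hat S\|\le2\tau\min\{\tau,1/s\}$ for all $s$.

Truncate $X$ at time $T$ and apply Parseval's identity pathwise. This gives the first bounds in (10) and (11).

For $z$ uniform on the circle, $\Pr(|1-z|\le s)\le s/2$. So the mean of $\min\{\tau,1/|1-z|\}^2$ is at most $\frac12\int_0^\infty\min\{\tau,1/s\}^2ds=\tau$. Parseval then gives the second bound in (11).

Finally, $\|(K*X)_i\|_T\le\sum_{t,j}|K_t(i,j)|\,\|x_j\|_T$. Multiply by $p_i$, sum over $i$, and use $p_iK_t(i,j)=p_jK_t(j,i)$. ∎

Summing the series gives, as in Alghunaim et al. (2026, Lemma 4),

$$\sum_{t\ge1}\big(tw^t-(t-1)w^{t-1}\big)^2=\psi(w):=\frac{2w^2}{(1-w)(1+w)^3}.\tag{12}$$

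Put $\Psi_j=\sum_{k\ge2}\psi(w_k)u_k(j)^2$. Let $\mathbf e_j$ be the $j$th coordinate vector. Then $\nu_2^2=\sum_{j,t}\|K_t\mathbf e_j\|_p^2$ and $\sum_t\|K_t\mathbf e_j\|_\mu^2=p_j^2\Psi_j$. Therefore

$$\gamma\sum_jp_j^2\Psi_j\le\nu_2^2\le G_{\max}\sum_jp_j^2\Psi_j.\tag{13}$$

For uniform weights $K_t$ is symmetric, and the same computation gives $v_j=\Psi_j/n$.

**Lemma A.3.** *If $W$ is lazy, then:*

1. $4\Psi_j\le R_j\le8+36\Psi_j$;
2. $\tau\le1+2\tau_0/\gamma$;
3. $G_{\max}\le2\|WG\|$, *and* $G_{\max}+\|K[w/(1-w)]\|\le14\,\tau\log_2(2/\delta)$.

*Proof.* (1) On $[0,1)$ we have $w^2/(1-w)\le4\psi(w)\le1/(1-w)$. This gives the left inequality, and also $R_j\le2/\mu_j+4\Psi_j$. By laziness, $1/\mu_j\le4W^2(j,j)/\mu_j\le4+16\Psi_j$.

(2) Take $s=\delta$ and $w=1-\delta$ in Lemma A.1. This gives $\tau_0\ge\gamma(1-\delta)/(2\delta)$.

(3) Testing $WG$ on $\mathbf e_i$ gives $\|WG\|\ge W_{ii}G_i\ge G_i/2$. Also $\|WG\|\le1+\|K[w/(1-w)]\|$. Consider the numbers $s=2^k\delta\le1$ with $k\ge0$. There are at most $\log_2(2/\delta)$ of them. For each $w\in[0,1-\delta]$, one of them satisfies $s\le1-w<2s$, and then $w/(1-w)\le4sw/D_s(w)$. Hence $\|K[w/(1-w)]\|\le4\tau_0\log_2(2/\delta)$, and the claim follows. ∎

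*Proof of Proposition 5.1, except for $\chi_1$.* Parseval gives $\sum_t\|K_t\mathbf e_j\|_p^2\le\tau_0^2p_j$, so $\nu_2\le\tau$. On the nontrivial spectrum, $s|w|/D_s(w)\le2/\delta^2$. For $w\ge0$ it is also at most $1/(2(1-w))$. Lemma A.1 now gives the bounds on $\tau$.

Since $\sum_jp_j^2/\mu_j\le G_{\max}$, (13) gives $\nu_2^2\le G_{\max}^2\max_{k\ge2}\psi(w_k)$. This maximum is at most $2/\delta^3$, and at most $1/(4\delta)$ in the lazy case. ∎

### A.2 The factor $\chi_1$

Let $W$ be lazy. Put $M=n/\lambda_{\min}$, $\ell=\lceil\log(2M/\delta)\rceil$ and $t_0=\lceil2\ell/\delta\rceil$. We show that $\Gamma\lesssim\ell^4\tau$.

Fix $j$. For real $t>0$, let
$$f_i(t)=p_i\sum_{k:\,w_k>0}u_k(j)u_k(i)w_k^t.$$
At positive integers, $f_i(t)=W^t(j,i)G_i\ge0$. Both strategies have $\mu_i\ge1/M$, so $\sum_k|u_k(j)u_k(i)|\le M$. Since $x^ke^{-x}\le k!$ for $x\ge0$, it follows that $|f_i^{(k)}(t)|\le p_iMk!/t^k$.

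The terms with $t>t_0$ contribute at most $M\sum_{t>t_0}t(1-\delta)^{t-1}\lesssim\ell$ to $\sum_{t,i}|K_t(j,i)|$. For the other terms use $K_1(j,i)=f_i(1)-p_i$ and
$$K_{t+1}(j,i)=f_i(t+1)-p_i+t\big(f_i(t+1)-f_i(t)\big).$$
With $V=\sum_{t=1}^{2t_0}\sum_if_i(t)$, we obtain

$$\sum_{t,i}|K_t(j,i)|\lesssim t_0+V+\sum_i\sum_{t=1}^{t_0}t\,|f_i(t+1)-f_i(t)|.\tag{14}$$

*The last sum is $O(\ell^2V+t_0)$.* The terms with $t<8\ell$ contribute at most $16\ell V$. Split the others into blocks $J\le t<2J$, where $J=4\ell a$ and $a=2,4,8,\dots$. For such $t$, interpolate $f_i$ by a polynomial at the integers $t+ka$, $|k|\le\ell$, and evaluate it at $t+1$.

With $x=1/a\le1/2$, the Lagrange coefficient of node $k\ne0$ has absolute value

$$\frac{x\prod_{l=1}^\ell(l^2-x^2)}{|x-k|\,(\ell+k)!\,(\ell-k)!}\le\frac2a.$$

The coefficients sum to one. The interpolation remainder is at most $p_iM(2/J)^{2\ell+1}(a\ell)^{2\ell}=2p_iM4^{-\ell}/J\le2p_i/J$. Thus

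$$t\,|f_i(t+1)-f_i(t)|\le16\ell\sum_{0<|k|\le\ell}\big(f_i(t+ka)+f_i(t)\big)+4p_i.$$

All nodes lie in $[3J/4,9J/4]\cap[1,2t_0]$. Each integer is therefore used by at most two blocks, and at most $4\ell$ times in each. Summing proves the claim.

*We have $V\lesssim\ell^2\tau$.* Let $B=\sum_{t=0}^{2t_0}W^tG$. Lemmas A.1 and A.3(3) give
$$\|B\|\le G_{\max}+2t_0+\|K[w/(1-w)]\|\lesssim\ell\tau.$$
Run the Markov chain $(X_t)$ with matrix $W$ from $j$. Apply Jensen's inequality, order the times, and use the Markov property (Kac's moment argument):

$$V^\ell\le\mathbb E\Big(\sum_{t=0}^{2t_0}G_{X_t}\Big)^\ell\le\ell!\,(B^\ell\mathbf 1)_j\le\ell^\ell p_j^{-1/2}\|B\|^\ell.$$

Since $1/p_j\le e^\ell$, we get $V\le2\ell\|B\|$. Inserting both claims in (14) completes the proof of Proposition 5.1. ∎

### A.3 Descent lemma

By (4) and smoothness,

$$\mathbb EF(\bar\theta^{(t+1)})\le\mathbb EF(\bar\theta^{(t)})-\alpha\mathbb E\langle\nabla F(\bar\theta^{(t)}),h^{(t)}\rangle+\frac{\alpha^2\beta}2\big(\mathbb E\|h^{(t)}\|^2+c_\lambda\upsilon^2\big).$$

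Use $-2\langle x,y\rangle=\|x-y\|^2-\|x\|^2-\|y\|^2$ and sum over $t<T$. Minkowski's inequality gives $\|\nabla F(\bar\theta)-h\|_T\le\beta\|E\|_{T,1}$, which yields (5). ∎

### A.4 Consensus error analysis

Write $g^{(t)}=A^{(t)}+B^{(t)}+\xi^{(t)}$, where row $i$ of $A^{(t)}$ is $\nabla F_i(m^{(t)})$. Row $i$ of $B^{(t)}$ has norm at most $\beta(\|e_i^{(t)}\|+\|r^{(t)}\|)$. Put $\dot A^{(0)}=0$ and $\dot A^{(t)}=A^{(t)}-A^{(t-1)}$. Each row of $\dot A^{(t)}$ has norm at most $\beta\|r^{(t-1)}\|/\tau$. Summation by parts in (4) gives

$$E^{(t)}-Z^{(t)}=\big(W^tE^{(0)}-\alpha S_tA^{(0)}\big)-\alpha(S*\dot A)^{(t)}-\alpha(K*B)^{(t)}.$$

By (11), the bracket has $\|\cdot\|_{T,2}$-norm at most $\iota$, and the next term has norm at most $2\alpha\beta\tau\|r\|_T$. Set $\kappa_2=\tau$ and $\kappa_1=\max\{\tau,\Gamma\}$. Applying (10) to the last term gives, for $q'\in\{1,2\}$,

$$\|E-Z\|_{T,q'}\le\iota+\alpha\beta\kappa_{q'}\big(\|E-Z\|_{T,q'}+\alpha\upsilon\nu_{q'}+3\|r\|_T\big).$$

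All these norms are finite. If $\tau\chi_q=\kappa_q$, take $q'=q$ and rearrange to get (6). Otherwise $q=1$ and $\chi_1=\nu_2/\nu_1$. Then take $q'=2$, and use $\alpha\beta\tau\nu_2\le\nu_1/8$ and $\|\cdot\|_{T,1}\le\|\cdot\|_{T,2}$. ∎

### A.5 Obtaining the final convergence error

The lag satisfies $r^{(0)}=0$ and
$$r^{(t+1)}=(1-1/\tau)r^{(t)}-\alpha h^{(t)}-\alpha\sum_ip_i\xi_i^{(t)}.$$
Unroll this recursion. The triangle inequality for $h$ and orthogonality for the noise give

$$\|r\|_T\le\alpha\tau\|h\|_T+\alpha\upsilon\sqrt{c_\lambda\tau}.$$

Insert this in (6), and use $\|Z\|_{T,q}\le\alpha\upsilon\nu_q$ and $\alpha\beta\tau\le1/8$:

$$\beta\|E\|_{T,q}\le\frac87\sqrt{\frac{\beta^2\mathcal I_0}T}+\frac19\sqrt{\frac{\Delta_0}{\alpha T}}+\frac87\alpha\beta\upsilon\nu_q+\frac16\sqrt{\alpha\beta c_\lambda\upsilon^2}+\frac{\|h\|_T}{18}.$$

By Cauchy–Schwarz, the first four terms sum to at most $\frac53\sqrt{\mathcal B_q}$. Hence $\beta^2\|E\|_{T,q}^2\le6\mathcal B_q+\frac18\|h\|_T^2$. Since $\alpha\beta\le1/8$, (5) gives
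$$\mathcal R_1+\tfrac34\|h\|_T^2\le8\mathcal B_q.$$
For $q=2$ it follows that $\mathcal R_2\le2\mathcal R_1+2\beta^2\|E\|_{T,2}^2\le28\mathcal B_2$. ∎

## B Proof for the Lower Bounds

Throughout this appendix $W$ is lazy. All instances have $d=1$ and $\Theta^{(0)}=0$.

### B.1 Proof of Theorem 6.7(a)

For $a>0$, let $f'(\theta)=-a+\gamma\beta\max\{\theta-\alpha aT,0\}$. Take $F_i=f/G_i$, without noise. Each $F_i$ is $\beta$-smooth, and $F=f$. All nodes perform gradient descent on $f$, so $\theta_i^{(t)}=\alpha at$ for $t\le T$ and $\mathcal R_q(T)=a^2$.

Also $f(0)-\inf f=\alpha a^2T+a^2/(2\gamma\beta)$ and $\zeta^2\le a^2/\gamma$. So we may take $a^2=\Delta/(\alpha T+3/(2\gamma\beta))$. ∎

### B.2 Proof of Theorem 6.7(b)

We use losses $F_i(\theta)=\eta_i\theta^2/2+a_i\theta$, with curvatures in the open set
$$\mathcal H=\{\eta:\ \max_i|\eta_i|<\beta,\ p^\top\eta>0\}.$$
Write $H=\operatorname{diag}(\eta)$.

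**Step 1. There are $z_0\in(-1,1)\setminus\{0\}$, $\eta\in\mathcal H$ and $x\ne0$ with $N(z_0)Hx=-x$.**

Suppose first that $\alpha\beta G_{\max}>4$. In $L^2(p)$,
$$-N(-1)=2\alpha W(I+W)^{-2}G\succeq\tfrac\alpha2WG.$$
By Lemma A.3(3), $N(-1)$ has an eigenvalue below $-1/\beta$. So does $N(z_0)$ for $z_0$ slightly above $-1$. Call that eigenvalue $-1/b$ and take $\eta=b\mathbf 1$.

Otherwise $\alpha\beta\le4$ and $\alpha\beta\tau>148/\gamma^2$. Lemma A.3(2) then gives $\alpha\beta\gamma\tau_0>72$. Let $s>0$ attain $\tau_0$, and put

$$z_0=1-\frac s4,\qquad\varphi(w)=\frac{z_0(1-z_0)w}{(1-z_0w)^2},\qquad\kappa=\|K[\varphi]\|.$$

By Cauchy–Schwarz, $(1-z_0w)^2\le\frac{17}{16}D_s(w)$ on $[0,1]$. Hence $\kappa\ge\tau_0/9$ and $\alpha\beta\gamma\kappa>8$.

Define $U:\mathbb R^n\to L^2(p)$ by $Uc=\sum_{k\ge1}\sqrt{\varphi(w_k)}\,c_ku_k$. Then $N(z_0)=\alpha UU^*$. We also use the seminorm

$$\operatorname{dev}(f)=\min_{a\in\mathbb R}\sum_ip_i|f_i-a|=\max\{-\langle\eta,f\rangle_p:\ \max_i|\eta_i|\le1,\ p^\top\eta=0\},\tag{15}$$

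where the equality is linear programming duality. We claim that some $c\ne0$ satisfies

$$\operatorname{dev}\big((Uc)^2\big)\ge\gamma\kappa\|c\|_2^2/8,\tag{16}$$

with the square taken entrywise.

By the definition of $\kappa$, there is $c$ with $c_1=0$ and $\|c\|_2^2=1/\kappa$ such that $y=Uc$ has $\|y\|_p=1$. Note that $\mu^\top y=0$. If $\operatorname{dev}(y^2)\ge\gamma/8$, then (16) holds. If not, then

$$\sum_i\mu_i|y_i^2-1|\le\frac1\gamma\sum_ip_i|y_i^2-1|\le\frac2\gamma\operatorname{dev}(y^2)<\frac14.$$

Hence $\sum_i\mu_i|y_i|\ge3/4$ and $\|y\|_\mu^2\ge3/4$. The first inequality and $\mu^\top y=0$ give $\operatorname{dev}(y)\ge3\gamma/8$. Therefore
$$\operatorname{dev}\big((y+\mathbf 1)^2\big)\ge2\operatorname{dev}(y)-\operatorname{dev}(y^2)\ge5\gamma/8.$$
Since $\varphi$ increases on $[0,1]$, the second inequality gives $\varphi(1)/\kappa\ge3/4$. So $y+\mathbf 1=Uc'$ with $\|c'\|_2^2=1/\kappa+1/\varphi(1)\le7/(3\kappa)$. Thus $c'$ satisfies (16).

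By (15), (16) and $\alpha\beta\gamma\kappa>8$, the symmetric matrix $\alpha U^*HU$ has an eigenvalue below $-1$ for some $\eta$ in the closure of $\mathcal H$. By continuity, the same holds for some $\eta\in\mathcal H$. Scale $\eta$ down until this eigenvalue equals $-1$. Then $N(z_0)H=\alpha UU^*H$ also has eigenvalue $-1$.

**Step 2. We may assume that $\mu^\top x\ne0$.**

Write $N=N(z_0)$ and $O=\{i:x_i=0\}$. Let $H_O$ agree with $H$ on $O$ and vanish elsewhere. Consider two properties:

- $I+NH_O$ is invertible;
- the functional $u\mapsto\mu^\top(I+NH_O)^{-1}Nu$ is not identically zero on vectors supported outside $O$.

Both hold when $H_O=0$, because $\mu^\top N=\frac{\alpha z_0}{1-z_0}p^\top$. Each is the nonvanishing of a polynomial map in $(\eta_i)_{i\in O}$. So both hold after an arbitrarily small change of these entries. Such a change does not affect $Hx$, so $x=-(I+NH_O)^{-1}NHx$.

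Now choose $u$ near $Hx$ and supported outside $O$, such that $x'=-(I+NH_O)^{-1}Nu$ has $\mu^\top x'\ne0$. Set $\eta_i'=u_i/x_i'$ outside $O$, and $\eta_i'=\eta_i$ on $O$. If $u$ is close enough to $Hx$, then $\eta'\in\mathcal H$. Moreover $H'x'=H_Ox'+u$, so $NH'x'=-x'$.

**Step 3. Divergence.**

Here $\hat g=H\hat\Theta+a/(1-z)$. By (3), the generating function of $\bar\theta^{(t)}$ is $-Q(z)a/(1-z)$, where
$$Q(z)=\mu^\top N(z)\big(I+HN(z)\big)^{-1}.$$
Suppose the rational row vector $Q$ had no pole at $z_0$. Applying $Q(I+HN)=\mu^\top N$ at $z_0$ to $Hx$ would give $0=-\mu^\top x$, a contradiction.

So some entry $Q_j$ has a pole at $z_0$. Let $a$ be a nonzero multiple of $\mathbf e_j$, small enough that $\Delta_0\le\Delta$. Then $\limsup_t|\bar\theta^{(t)}|^{1/t}\ge1/|z_0|>1$. Since $F''=p^\top\eta>0$ and $\max_i|\theta_i^{(t)}|\ge|\bar\theta^{(t)}|$, both $\mathcal R_1$ and $\mathcal R_2$ are unbounded. ∎

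### B.3 Proof of Theorem 6.7(c)

Let $F_i'(\theta)=\frac b4(3\theta+|\theta|)$ for all $i$, and let the $\xi_i^{(t)}$ be independent centered Gaussians with variance $\upsilon^2$. Then $F$ is $b$-smooth, $\frac b2|\theta|\le|F'(\theta)|\le b|\theta|$, and $\Delta_0=0$.

Put $X=\|\bar\theta\|_T$. The sequence $m$ is a convolution of $\bar\theta$ with a probability kernel, so $\|r\|_T\le2X$. Proposition 6.5, with $b$ in place of $\beta$, gives

$$\|E-Z\|_{T,q}\le\tfrac17\alpha\upsilon\nu_q+\tfrac67X.\tag{17}$$

By Theorem 6.6, $X$ is bounded in $T$. By (17), so is every $\|\theta_i\|_T$. Since $X$ is bounded, $\mathbb E(\bar\theta^{(T)})^2$ stays bounded along some sequence $T\to\infty$. All limits below are taken along this sequence.

From (4),
$$\mathbb E(\bar\theta^{(t+1)})^2\ge\mathbb E(\bar\theta^{(t)})^2-2\alpha\mathbb E[\bar\theta^{(t)}h^{(t)}]+\alpha^2c_\lambda\upsilon^2.$$
Summing, and using $\|h\|_T\le b\|\Theta\|_{T,1}$, gives

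$$\alpha c_\lambda\upsilon^2\le2bX\|\Theta\|_{T,1}+o(1).\tag{18}$$

Each $Z_i^{(t)}$ is a centered Gaussian whose variance tends to $\alpha^2\upsilon^2v_i$. Write $\mathcal L_q=\alpha bc_\lambda\upsilon^2+\alpha^2b^2\upsilon^2\nu_q^2$.

**Case $q=2$.** Put $X'=\gamma^{-1/2}\|\Theta\|_{T,2}$, so that $X\le X'$. Then
$$\alpha\upsilon\nu_2-o(1)=\|Z\|_{T,2}\le\|\Theta\|_{T,2}+X+\|E-Z\|_{T,2}.$$
By (17), $\alpha\upsilon\nu_2\le\frac{10}3X'+o(1)$. Together with (18), this gives
$$\mathcal L_2\le14b^2X'^2+o(1)\le56\,\mathcal R_2/\gamma+o(1).$$

**Case $q=1$.** Write $\operatorname{av}(y)=T^{-1}\sum_{t<T}\mathbb Ey^{(t)}$. By (4), $\operatorname{av}(h)=-\mathbb E\bar\theta^{(T)}/(\alpha T)\to0$. Also
$$\operatorname{av}(E)=-\frac\alpha T\sum_{s<T}S_{T-1-s}\,\mathbb Eg^{(s)}=O(T^{-1/2}),$$
by Cauchy–Schwarz and $\sum_t\|S_t\|^2<\infty$. The form of $F'$ gives the identity

$$\sum_ip_i|\theta_i|=\frac4bh-3\bar\theta-3p^\top E.$$

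Hence $\sum_ip_i\operatorname{av}|\theta_i|\le3X+o(1)$. The mean absolute value of a standard Gaussian exceeds $3/4$, so

$$\tfrac34\alpha\upsilon\nu_1\le\sum_ip_i\operatorname{av}|Z_i|+o(1)\le4X+\|E-Z\|_{T,1}+o(1).$$

By (17), $\alpha\upsilon\nu_1\le8X+o(1)$. Using (17) again,
$$\|\Theta\|_{T,1}\le X+\tfrac87\alpha\upsilon\nu_1+\tfrac67X\le11X+o(1).$$
With (18), this gives $\mathcal L_1\le86b^2X^2+o(1)\le344\,\mathcal R_1+o(1)$. ∎

### B.4 Iteration complexity

*Proof of Theorem 6.8.* For the upper bound in (8), apply Theorem 6.6 with
$$\frac1\alpha=C\beta\Big(\chi_q\tau+\frac{\upsilon\nu_q}\epsilon+\frac{c_\lambda\upsilon^2}{\epsilon^2}\Big)$$
and a large absolute constant $C$. The choice $q=2$ also shows that $T_1\lesssim\mathcal N_2$. If $\upsilon\le\epsilon$, then $\mathcal N_2\le3\tau\beta\Delta/\epsilon^2$, because $\nu_2\le\tau$ and $c_\lambda\le1$. This gives the upper bound in (9).

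Conversely, suppose that $\alpha$ attains $T=T_q(\epsilon)$. Theorem 6.7(a) gives $T\ge\Delta/(2\alpha\epsilon^2)$. Part (b) gives $1/\alpha\gtrsim\beta\max\{G_{\max},\gamma^2\tau\}$. This proves (9), and it shows that $b\gtrsim\gamma^2\beta/\chi_q$ in part (c). That part then gives
$$\frac1\alpha\gtrsim\gamma b\Big(\frac{\upsilon\nu_q}\epsilon+\frac{c_\lambda\upsilon^2}{\epsilon^2}\Big),$$
and (8) follows. ∎

*Proof of Corollary 6.9.* By symmetry all $v_j$ are equal, so $\chi_1=1$ and $\nu_1=\nu_2=\nu$. Also $R_j=\mathcal K$ and $\Psi_j=n\nu^2$. Lemma A.3(1) gives $4n\nu^2\le\mathcal K\le8+36n\nu^2$. The additive constant is harmless, since $\upsilon/(\epsilon\sqrt n)\le1+\upsilon^2/(n\epsilon^2)$. Now apply (8). As $\mathcal K\ge1/\delta$, the last term dominates exactly when $\epsilon\lesssim\upsilon/\sqrt{n\mathcal K}$. ∎

*Proof of Example 6.10.* Every edge has $\mu_iW_{ij}\asymp n^{-2}$. Shift $f$ to have mean zero on the clique. Then
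$$\sum_{\rm clique}f_i^2\lesssim n\,\mathcal E(f),\qquad\sum_{\rm pendant}f_i^2\lesssim n^2\mathcal E(f),\qquad(\mu^\top f)^2\lesssim\sqrt n\,\mathcal E(f).$$
By (2), $1/\delta\lesssim n$. Also $R_j\lesssim n$ on the clique and $R_j\lesssim n^2$ at the pendants. The indicator of a pendant node shows that $R_j\gtrsim n^2$ there. By Lemma A.3(1), $v_j\lesssim1$ on the clique and $v_j\asymp n$ at the pendants. This gives the stated orders of $\nu_1$ and $\nu_2$. By (8), the transient time is $O(n\chi_q^2\tau^2+n^3\nu_q^4)$. ∎

## C Missing Proofs in the Comparison of the Two Strategies

### C.1 Proof of Theorem 7.1

Write $\gamma=\lambda_{\min}$ and $\bar f=n^{-1}\sum_if_i$. The MH formula gives $\mathcal E^{\rm II}\ge\gamma\,\mathcal E^{\rm I}$. Expand $f$ in the eigenvectors of Strategy I, and use Lemmas A.1 and A.3(3):

$$\|f-\bar f\mathbf 1\|_p^2\le\big\|K^{\rm I}[1/(1-w)]\big\|\,\mathcal E^{\rm I}(f)\le14L\tau^{\rm I}\mathcal E^{\rm I}(f).$$

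The left side bounds both $\operatorname{Var}_pf$ and $(p^\top f-\bar f)^2$. By (2),
$$\tau^{\rm II}\le\frac{14L\tau^{\rm I}}\gamma,\qquad R_j^{\rm II}\le\frac2\gamma\big(R_j^{\rm I}+14L\tau^{\rm I}\big).$$
Now (13) and Lemma A.3(1) give

$$\nu_2^{\rm II}\lesssim\nu_2^{\rm I}/\gamma+\sqrt{c_\lambda L\tau^{\rm I}/\gamma}.$$

Since $(\upsilon/\epsilon)\sqrt{c_\lambda L\tau^{\rm I}/\gamma}\le L\tau^{\rm I}/\gamma+c_\lambda\upsilon^2/\epsilon^2$, we obtain $\mathcal N_2^{\rm II}\lesssim(L/\gamma)\mathcal N_2^{\rm I}$. The claim for $T_2$ follows from (8), and the claim for $T_1$ from (9). ∎

### C.2 Proof of Theorem 7.2

**(a)** Let $n=2^k$ with $k\ge2$. For $x\in\{0,1\}^k$, set
$$\lambda_x=\prod_{l=1}^k(2-1/k)^{x_l}(1/k)^{1-x_l}.$$
These weights sum to $n$, and $\lambda_{\max}=n(1-\frac1{2k})^k\ge n/2$.

Under Strategy II, a coordinate flips from $0$ to $1$ with probability $\frac1{2k}$, and back with probability $\frac1{2k(2k-1)}$. So $I-W$ is a sum of $k$ commuting one-coordinate operators, each with eigenvalues $0$ and $1/(2k-1)$. Hence $\delta^{\rm II}=1/(2k-1)$. In the same way, $\delta^{\rm I}=1/k>\delta^{\rm II}$. By (9),
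$$T_q^{\rm I}/T_q^{\rm II}\gtrsim\lambda_{\max}\delta^{\rm II}\ge n/(4k).$$

**(b)** For Strategy I, the nonzero eigenvalues of $I-W$ are $\sin^2(\pi k/n)$, $1\le k<n$. The real Fourier basis has entries of absolute value at most $\sqrt2$. Bounding the norm by the trace gives, for every $\lambda$,

$$\tau_0^{\rm I}\le\tfrac12\big\|K^{\rm I}[1/(1-w)]\big\|\le\sum_{k=1}^{n-1}\sin^{-2}(\pi k/n)\lesssim n^2.$$

Since $1/\delta^{\rm I}\asymp n^2$, this proves $\tau^{\rm I}\asymp n^2$.

Let $\omega=360Cn^{-3/2}$, and take $n$ even and large enough that $\omega\le1/n$. Give weight $\omega$ to two antipodal nodes and weight $n/2$ to one other node. The remaining nodes share the rest equally, so each has weight in $[1/2,1]$. Under Strategy II, $\mu_iW_{ij}=\min\{\lambda_i,\lambda_j\}/(4n)$ on edges.

The two light nodes cut the ring into two arcs. The indicator of the arc without the heavy node has variance at least $1/8$ and energy $\omega/(2n)$. So $\delta^{\rm II}\le4\omega/n$. Conversely, Cauchy–Schwarz along the ring gives

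$$\operatorname{Var}_pf\le(\max f-\min f)^2\le\Big(\frac{16n}\omega+8n^2\Big)\mathcal E^{\rm II}(f)\le\frac{24n}\omega\,\mathcal E^{\rm II}(f).$$

Hence $\delta^{\rm II}\ge15Cn^{-5/2}\ge C\lambda_{\max}^{-1/2}\delta^{\rm I}$, using $\delta^{\rm I}\le\pi^2/n^2$. Finally, (9) gives

$$\frac{T_q^{\rm II}}{T_q^{\rm I}}\gtrsim\frac1{n^2\delta^{\rm II}}\gtrsim\frac{\sqrt n}C.\qquad∎$$
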